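\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\def\T{^{\mathsf T}}
\def\bbeta{\boldsymbol\beta}
\def\bG{\boldsymbol\Gamma}
\def\bZ{\mathbf Z}\def\bz{\mathbf z}\def\bU{\mathbf U}\def\bH{\mathbf H}\def\bD{\mathbf D}
\def\bh{\mathbf h}\def\bu{\mathbf u}\def\ba{\mathbf a}\def\bb{\mathbf b}\def\bx{\mathbf x}
\def\bF{\mathbf F}\def\be{\mathbf e}
\def\A{\mathbb A}\def\J{\mathbb J}\def\V{\mathbb V}
\def\Adac{\A_{\sf DAC}}\def\Afull{\A_{\sf full}}
\def\lin{\mathrm{DAC}_{\sf lin}}\def\haz{\mathrm{DAC}_{\sf haz}}
\def\Nc{\mathcal N(c)}

\title{The Efficiency Limit of Divide-and-Conquer Cox Regression\\ with Site-Level Time-Dependent Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

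\begin{abstract}
We find the exact efficiency bound for Cox regression under limited communication when $n_0$ subjects are held at a fixed number of sites, the sites share an unrestricted baseline hazard, and the covariates depend on site-level exposures that change over $L$ periods, with $\log n_0\ll L\ll n_0$. The exposures are stationary and ergodic. They may be correlated over time and across sites, provided that the sites have no exactly shared signal. For all interactive algorithms that exchange $o(L)$ bits, the local asymptotic minimax risk is bounded below through an explicit information matrix, which can vanish even when the full sample information is positive. If one site has nonsingular information, a simple divide-and-conquer (DAC) algorithm that compares the sites' Breslow estimators comes arbitrarily close to the bound, and any budget of larger order than $L$ restores full efficiency. For identical sites with a constant event rate and independent Gaussian exposures of no effect, we obtain the entire trade-off for regular estimators: with $K$ sites and $r$ bits per site and period, the fraction of the between-site information that can be recovered is exactly $K(4^r-1)/\{1+K(4^r-1)\}$.

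\medskip\noindent
\emph{Key words}: Communication complexity; Cox proportional hazards model; divide-and-conquer; semiparametric efficiency; time-dependent covariates.
\end{abstract}

\section{Introduction}

Large health databases are often spread over hospitals, insurers or regions. They are increasingly linked to exposures, such as air pollution and temperature, that change daily and are shared by the people in one place. The Cox model (Cox, 1972) suits such exposures because it compares subjects who are at risk at the same time. Any factor that acts on everyone on a given day is absorbed by the baseline hazard, even if it is correlated with the exposure. Much of the information then comes from comparisons between sites, and these are the terms of the partial likelihood (PL) that no site can compute alone.

Wang and others (2018) introduced a divide-and-conquer (DAC) algorithm, $\lin$, that forms risk sets within subsets, combines the subsets by one-step updates, and selects variables through the least square approximation (LSA) of Wang and Leng (2007). It allows time-dependent covariates and is as efficient as the full sample estimator when the subsets are formed at random. Bayle and others (2023) treated high-dimensional models with identically distributed subsets. When the subsets are sites, such methods fit a stratified model, which can be much less accurate (Andreux and others, 2020). Several methods aim at the unstratified fit. Lu and others (2015) and Duan and others (2020) exchange risk set sums at every event time, and Hu and others (2024) avoid risk sets by approximating the baseline hazard. These works do not say how much efficiency is available to the best algorithm with short messages.

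In this paper we answer that question for a fixed number of sites and covariates, when the site-level exposures are stationary, ergodic and free of exactly shared signals. The full sample information splits into three parts: comparisons within sites, comparisons of the sites' cumulative baseline hazard estimates, and a remainder due to the period-to-period differences in exposure. We give an algorithm, $\haz$, that collects the first two parts from short summaries, provided that one site can supply an initial estimate. Our main result, Theorem~\ref{thm:lower}, is that no algorithm exchanging $o(L)$ bits over $L$ periods collects any of the third. This holds whatever the messages contain and however many rounds are used. It follows that $\lin$ is exactly optimal among such algorithms when the sites have the same case mix and exposure distribution. It also follows that no budget of $o(n_0)$ bits guarantees even the rate $n_0^{-1/2}$. In a Gaussian benchmark we determine the best efficiency of regular estimators at every positive bit rate as well.

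Lower bounds for distributed estimation, such as those of Zhang and others (2013), usually give rates and are driven by the dimension of the parameter. Here the parameter may be a scalar, the obstacle is the nuisance function, and the constants are exact. The closest ideas come from information theory. Amari (1989) and Han and Amari (1998) described the Fisher information of zero-rate summaries, for parametric families on finite alphabets, through marginal empirical distributions. Hadar and others (2019) found the interactive cost of estimating the correlation of independent Gaussian or binary pairs. Our key lemma allows dependent coordinates, and it adapts an orthogonalization argument of Chakrabarti and Regev (2012).

Section~\ref{sec:methods} sets out the model, the algorithm and the bound. Section~\ref{sec:app} applies the bound to several designs and gives the trade-off at positive rates. Section~\ref{sec:disc} discusses the scope of the results, and the Appendix contains the proofs.

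\section{Methods}\label{sec:methods}

\subsection{Notation and Settings}\label{sec:setting}

There are $K\ge2$ sites. Site $k$ holds the subjects in $\Omega_k$, with $|\Omega_k|/n_0\to\pi_k>0$. Both $K$ and the number $p$ of covariates are fixed. The follow-up interval $(0,1]$ consists of $L$ equal periods, and $j(t)=\lceil Lt\rceil$ is the period containing $t$. Limits are taken as $n_0\to\infty$, with
\[
L/\log n_0\to\infty,\qquad L/n_0\to0 .
\]

In period $j$, site $k$ has an exposure vector $\xi_{kj}$. Put $\xi_j=(\xi_{1j},\dots,\xi_{Kj})$. We assume that $\xi=(\xi_j)_{j\in\mathbb Z}$ is stationary and ergodic. Subject $i\in\Omega_k$ has a left-continuous vector process $W_i(\cdot)$ of personal characteristics, a censoring time $C_i\le1$, and covariates
\[
\bZ_i(t)=\bF_k\{W_i(t),\xi_{k,j(t)}\}\in\mathbb R^p ,
\]
where $\bF_k$ is bounded and continuous. This covers several areas within a site, deterministic trends, and interactions between exposures and personal characteristics. The pairs $(W_i,C_i)$ are independent of each other and of $\xi$. Their law depends only on the site, and $P(C_i=1)>0$. The functions $\bF_k$ and all these laws are free of $n_0$.

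Given the variables above, the survival times $T_i$ are independent with hazards
\begin{equation}\label{cox}
\lambda(t)\exp\{\bbeta\T\bZ_i(t)\}.
\end{equation}
Let $X_i=T_i\wedge C_i$, $Y_i(t)=I(X_i\ge t)$ and $N_i(t)=I(T_i\le t\wedge C_i)$. Site $k$ observes its own exposure series and its own subjects up to the times $X_i$.

Fix $\bbeta_0$ and a positive continuous $\lambda_0$, and let $P_0$ be the resulting law. For $c>0$, the neighborhood $\Nc$ consists of the laws with
\[
|\bbeta-\bbeta_0|\le c\,n_0^{-1/2},\qquad \sup_t|\log\{\lambda(t)/\lambda_0(t)\}|\le c\,n_0^{-1/2},
\]
where $\lambda$ may be any measurable function of $t$ and $\xi$. Thus the baseline hazard is allowed to move with the exposures, as it is in the full sample PL.

An \emph{$M$-bit algorithm} writes at most $M$ bits on a board that all sites read at no cost. The sites share unlimited random numbers, independent of the data. These numbers and the current board determine which site writes next, and the bit written may depend in any way on them and on that site's data. The estimate is a function of the final board and the random numbers. This includes every scheme in which sites communicate with a coordinator over any number of rounds.

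We next define three information matrices. For a generic subject of site $k$, let
\begin{align*}
\rho_k(w)&=E\exp\{\bbeta_0\T\bF_k(w,\xi_{k0})\},\qquad
\bar Y(t)=I(C\ge t)\exp\Big[-\int_0^t\rho_k\{W(s)\}\lambda_0(s)\,ds\Big],\\
s_{rk}(t,x)&=\pi_kE\big[\bar Y(t)\,\bF_k\{W(t),x\}^{\otimes r}e^{\bbeta_0\T\bF_k\{W(t),x\}}\big],\qquad r=0,1,2 ,
\end{align*}
where $\ba^{\otimes0}=1$, $\ba^{\otimes1}=\ba$ and $\ba^{\otimes2}=\ba\ba\T$. The weight and the mean covariate of the risk set at site $k$ are the random variables
\[
v_k(t)=s_{0k}(t,\xi_{k0}),\qquad \bz_k(t)=s_{1k}(t,\xi_{k0})/v_k(t).
\]
Both are bounded, and $v_k$ is bounded away from zero. For vectors $\bz_k$ and positive weights $v_k$, write $\V(\bz_k;v_k)=\sum_kv_k(\bz_k-\bar\bz)^{\otimes2}$, where $\bar\bz$ is their weighted mean. The information in the PL of site $k$ is $\A_k=\int_0^1E\{s_{2k}(t,\xi_{k0})-v_k\bz_k^{\otimes2}\}\lambda_0\,dt$. Define
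\begin{align}
\Adac&=\sum_k\A_k,\nonumber\\
\A_*&=\Adac+\int_0^1\V\Big(E\bz_k;\ \frac1{E(1/v_k)}\Big)\lambda_0\,dt,\label{Astar}\\
\Afull&=\Adac+\int_0^1E\,\V(\bz_k;v_k)\,\lambda_0\,dt .\nonumber
\end{align}
The first and last are the information of the stratified PL and of the full sample PL. The identity
\[
\bh\T\V(\bz_k;v_k)\bh=\max_{f_1+\dots+f_K=0}\ \sum_k\big(2f_k\,\bh\T\bz_k-f_k^2/v_k\big)
\]
shows that $\Adac\preceq\A_*\preceq\Afull$. In $\Afull$ the contrast $(f_k)$ may depend on the current exposures of all sites. In $\A_*$ it may depend only on time.

\subsection{The $\haz$ Algorithm}

Let $\widehat S_{rk}(t,\bbeta)=n_0^{-1}\sum_{i\in\Omega_k}Y_i(t)\bZ_i(t)^{\otimes r}e^{\bbeta\T\bZ_i(t)}$ and $\bar\bZ_k=\widehat S_{1k}/\widehat S_{0k}$. The score, observed information and Breslow estimator of site $k$ are
\[
\widehat\bU_k(\bbeta)=\frac1{n_0}\sum_{i\in\Omega_k}\int(\bZ_i-\bar\bZ_k)\,dN_i,\qquad
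\widehat\A_k=-\frac{\partial\widehat\bU_k}{\partial\bbeta\T},\qquad
d\widehat\Lambda_k=\frac{\sum_{i\in\Omega_k}dN_i}{n_0\widehat S_{0k}} .
\]
At the true $\bbeta$, all $K$ Breslow estimators estimate the same function. The algorithm uses this fact on $B$ equal subintervals $I_1,\dots,I_B$ of $(0,1]$, where $B$ is fixed.

\smallskip\noindent\underline{step (i)} Site 1 announces the maximizer $\widetilde\bbeta^{[0]}$ of its own PL.

\smallskip\noindent\underline{step (ii)} At $\widetilde\bbeta^{[0]}$, each site reports $\widehat\bU_k$, $\widehat\A_k$ and, for $b=1,\dots,B$,
\[
\widehat\Lambda_{kb}=\int_{I_b}d\widehat\Lambda_k,\qquad
\widehat\bD_{kb}=\int_{I_b}\bar\bZ_k\,d\widehat\Lambda_k,\qquad
\widehat V_{kb}=\int_{I_b}\frac{d\widehat\Lambda_k}{\widehat S_{0k}} .
\]
Let $\bar\bD_b$ be the mean of the $\widehat\bD_{kb}$ over $k$ with weights $1/\widehat V_{kb}$, and put $\widehat\bH_{kb}=(\widehat\bD_{kb}-\bar\bD_b)/\widehat V_{kb}$. The update is
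\begin{equation}\label{update}
\widehat\J=\sum_k\widehat\A_k+\sum_{k,b}\widehat V_{kb}\widehat\bH_{kb}^{\otimes2},\qquad
\widetilde\bbeta=\widetilde\bbeta^{[0]}+\widehat\J^{-1}\Big(\sum_k\widehat\bU_k+\sum_{k,b}\widehat\bH_{kb}\widehat\Lambda_{kb}\Big).
\end{equation}

\noindent\underline{step (iii)} For a sparse fit, apply the LSA with tuning parameters $\nu,\gamma>0$:
\[
\widehat\bbeta=\arg\min_{\bbeta}\Big\{\tfrac12(\bbeta-\widetilde\bbeta)\T\widehat\J(\bbeta-\widetilde\bbeta)+\nu\sum_{l=1}^p|\beta_l|/|\widetilde\beta_l|^\gamma\Big\}.
\]

Every number sent is clipped to $[-n_0,n_0]$ and rounded to a multiple of $1/n_0$, so the algorithm uses $O(\log n_0)=o(L)$ bits. Step (ii) is a generalized least squares combination of site summaries, as in meta-analysis. Since $\sum_k\widehat\bH_{kb}=0$, the baseline hazard cancels from \eqref{update} however rough it is. Setting $\widehat\bH_{kb}=0$ gives $\lin$ with one iteration and with the sites weighted by size.

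\begin{theorem}\label{thm:upper}
Suppose that $\A_1$ is nonsingular.
\begin{enumerate}
\item[(a)] There are matrices $\J_B\succeq\Adac$, with $\J_B\to\A_*$ as $B\to\infty$, such that along every sequence of laws in $\Nc$ we have $\widehat\J\to\J_B$ in probability and $n_0^{1/2}(\widetilde\bbeta-\bbeta)\to N(0,\J_B^{-1})$ in distribution. For $\lin$ the same holds with $\Adac$ in place of $\J_B$.
\item[(b)] Let $\mathcal A$ be the support of $\bbeta_0$, and let $n_0^{1/2}\nu\to0$ and $n_0^{(1+\gamma)/2}\nu\to\infty$. Under $P_0$, the support of $\widehat\bbeta$ is $\mathcal A$ with probability tending to one, and $n_0^{1/2}(\widehat\bbeta-\bbeta_0)^{\mathcal A}\to N\{0,(\J_B^{\mathcal A})^{-1}\}$. The superscript denotes restriction to $\mathcal A$.
\item[(c)] If $M/L\to\infty$, there is an $M$-bit algorithm whose estimate has the limit $N(0,\Afull^{-1})$ in the sense of (a).
\end{enumerate}
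\end{theorem}

By (a), standard errors for $\widetilde\bbeta$ can be read from $\widehat\J^{-1}/n_0$.

\subsection{The Efficiency Bound}

Some condition on $\xi$ is needed for a lower bound, since sites that could reconstruct each other's exposures would have no reason to send them. Let $\mathcal F_{k,j}$ be the $\sigma$-field generated by the entire series of site $k$ and by $(\xi_m)_{m\le j}$, and let $\mathcal T_k=\bigcap_j\mathcal F_{k,j}$. Thus $\mathcal T_k$ describes the exposures of site $k$ together with the remote past of all sites.

\medskip\noindent
\textbf{Condition (S)} (no exactly shared signal). If $f_k\in L^2(\mathcal T_k)$ and $f_1+\dots+f_K=0$ almost surely, then every $f_k$ is almost surely constant.
\medskip

The condition puts no limit on the strength of correlations. We show in section~\ref{app:S} that it holds for every stationary Markov chain whose transition density, relative to a product measure across sites, is positive. Examples are independent fair signs, and first-order Gaussian vector autoregressions with nonsingular innovations.

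For $\bu\in\mathbb R^p$ let $\sigma_*^2(\bu)=\lim_{\varepsilon\downarrow0}\bu\T(\A_*+\varepsilon\mathbb I)^{-1}\bu\in[0,\infty]$. This is $\bu\T\A_*^{-1}\bu$ when $\A_*$ is nonsingular.

\begin{theorem}\label{thm:lower}
Assume (S). Let $\check\bbeta$ be computed by any sequence of $M$-bit algorithms with $M=o(L)$. Then for every $\bu\in\mathbb R^p$ and every bounded, continuous, nondecreasing loss $\ell:[0,\infty]\to[0,\infty)$,
\[
\lim_{c\to\infty}\ \liminf_{n_0\to\infty}\ \sup_{P\in\Nc}E_P\,\ell\big\{n_0^{1/2}|\bu\T(\check\bbeta-\bbeta)|\big\}\ \ge\ E\,\ell\{\sigma_*(\bu)|\chi|\},\qquad \chi\sim N(0,1).
\]
\end{theorem}

The algorithms in Theorem~\ref{thm:lower} may be designed with full knowledge of $P_0$. When $\A_1$ is nonsingular, Theorem~\ref{thm:upper}(a) shows that the bound is exact, and Theorem~\ref{thm:upper}(c) shows that $L$ is the order at which it ceases to apply.

\section{Application of the Bound to Site-Level Exposures}\label{sec:app}

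\subsection{Short Messages}

Consider two sites of equal size with one covariate $Z_i(t)=W_i+\xi_{k,j(t)}$, where both terms are bounded, and let $\beta_0=0$. Suppose that $(W,C)$ has the same law at both sites, and that $W$ has variance $\sigma_W^2$ and is independent of $C$. Let the exposures have means $m_1,m_2$, common variance $\sigma^2$ and correlation $\rho$ between sites. If $d$ is the probability of an event, then
\[
\Adac=d\sigma_W^2,\qquad \A_*=\Adac+\tfrac14d(m_1-m_2)^2,\qquad \Afull=\A_*+\tfrac12d\sigma^2(1-\rho).
\]
Under (S), short messages can use a lasting difference in exposure between the sites. They can use none of the daily differences, whose share of $\Afull$ may be arbitrarily close to one.

\begin{corollary}
Assume (S). Suppose that the sites have the same function $\bF_k$, the same law of $(W,C)$ and the same marginal law of $\xi_{k0}$, and that $\Adac$ is nonsingular. Then the unpenalized $\lin$ estimator attains the bound of Theorem~\ref{thm:lower}. It is therefore locally asymptotically minimax among all algorithms with $o(L)$ bits.
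\end{corollary}

Indeed, $E\bz_k$ is then free of $k$, so $\A_*=\Adac$, and $\A_1=\pi_1\Adac$ is nonsingular.

\begin{corollary}
For every budget $M=o(n_0)$ there is a design with $K=2$ and $p=1$ in which $\Afull>0$, while every sequence of $M$-bit algorithms satisfies
\[
\lim_{c\to\infty}\liminf_{n_0\to\infty}\sup_{P\in\Nc}P\big(n_0^{1/2}|\check\beta-\beta|>x\big)=1\qquad\text{for all }x>0 .
\]
\end{corollary}

To see this, take $W=0$ and independent fair signs $\xi_{kj}$ in the example above, with $L=\lceil\{n_0(M+\log n_0)\}^{1/2}\rceil$. Then $M=o(L)$ and $\A_*=0$. Apply Theorem~\ref{thm:lower} with a loss that vanishes on $[0,x]$ and increases to one.

\subsection{The Exact Trade-off Between Bits and Information}

We now give a complete answer, at every bit rate, in a benchmark model. Let the sites have the same $\pi_k$ and the same law of $(W,C)$, with $W(t)\in\mathbb R^p$ bounded. Let
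\begin{equation}\label{gauss}
\bZ_i(t)=W_i(t)+\xi_{k,j(t)}\be_1,\qquad \xi_{kj}\ \text{independent}\ N(0,1),\qquad \beta_{01}=0,
\end{equation}
where $\be_1$ is the first unit vector. This is the only place where covariates are unbounded. Assume also that events occur at a constant rate, $v_k(t)\lambda_0(t)\equiv w$. Then $\Afull=\Adac+(K-1)w\,\be_1^{\otimes2}$.

Call $\check\bbeta$ \emph{regular} if $n_0^{1/2}(\check\bbeta-\bbeta)$ has one and the same limit law along all sequences in $\Nc$, for all $c$. For $r>0$ put
\[
\eta(r)=\frac{K(4^r-1)}{1+K(4^r-1)},\qquad \A(r)=\Adac+\eta(r)(\Afull-\Adac).
\]

\begin{theorem}\label{thm:curve}
In this model, suppose that $\Afull$ is nonsingular, and fix $r>0$. If a regular estimator is computed with at most $rKL$ bits, then for every $\bu$ the limit law of $n_0^{1/2}\bu\T(\check\bbeta-\bbeta)$ has variance at least $\bu\T\A(r)^{-1}\bu$. There is a regular estimator, designed with knowledge of $P_0$, that uses at most $rKL$ bits and has the limit $N\{0,\A(r)^{-1}\}$.
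\end{theorem}

Two sites that each send one bit per period can thus recover $6/7$ of the between-site information, and no more. With $100$ sites, recovering $90\%$ takes about $6.2$ bits per period from all sites together.

\section{Discussions}\label{sec:disc}

Random division places subjects from every site in every subset, so that the within-subset risk sets already contain the comparisons between sites. This is why our bounds do not conflict with the efficiency of $\lin$ in Wang and others (2018). When the records cannot be moved, Theorem~\ref{thm:lower} identifies what is lost, and shows that the loss cannot be repaired by a better choice of short summaries.

The bound relies on the baseline hazard being unrestricted. If it is known to be smooth, fluctuations of exposure over time within one site become informative. Theorem~\ref{thm:lower} shows that an $o(L)$-bit method cannot keep such a gain uniformly over perturbations of the baseline hazard of relative size $n_0^{-1/2}$. The bound also relies on the exposure series being local. If they are public, distributing them is the communication in question.

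We have assumed that $K$ and $p$ are fixed, that the expected number of events per period grows, and that exposures are shared on the time scale of the analysis, as they are in calendar time. Without (S), the proof still gives a lower bound for each of the matrices $\A_{\bG}$ in \eqref{AG}, but we have not shown that the best of these is attained. The trade-off at positive rates remains open for correlated exposures and for nonzero exposure effects.

\section{Appendix}

\subsection{Preliminaries}

Let $\tau$ be the shift, $(\tau\xi)_j=\xi_{j+1}$. For a function $\phi(t,\xi)$ write $\phi^\circ(t)=\phi(t,\tau^{j(t)}\xi)$. If $\phi$ is integrable for $dt\times P$, then
\begin{equation}\label{avg}
\int_0^1\phi^\circ(t)\,dt\to\int_0^1E\phi(t,\xi)\,dt\quad\text{in }L^1 .
\end{equation}
For $\phi=I(a<t\le b)\psi(\xi)$ this is the ergodic theorem. Such functions span a dense subspace of $L^1$, and $E\int|\phi^\circ|=\int E|\phi|$ by stationarity, which gives the general case.

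Apply \eqref{avg} with the path of $W_i$ held fixed. It shows that $E\{Y_i(t)\mid W_i,C_i,\xi\}-\bar Y(t)\to0$ in probability. The subjects are independent given $\xi$, so for every $t$,
\begin{equation}\label{lln}
E\big|\widehat S_{rk}(t,\bbeta)-s_{rk}(t,\xi_{k,j(t)})\big|\to0 .
\end{equation}
This holds along any sequence in $\Nc$, because the hazards differ from those of $P_0$ by $O(n_0^{-1/2})$. A positive fraction of each site is still at risk at time 1. Hence $\inf_t\widehat S_{0k}$ exceeds a positive constant with probability tending to one.

We use the filtration in which $\xi$, all $(W_i,C_i)$ and the shared random numbers are known at time zero. Let $M_i$ be the martingale of $N_i$, and let $M_{(k)}=\sum_{i\in\Omega_k}M_i$. The martingale central limit theorem (Andersen and Gill, 1982) says that $n_0^{-1/2}\sum_i\int H_i\,dM_i$, with uniformly bounded predictable $H_i$, is asymptotically normal if its predictable variation converges in probability to a constant. We obtain such limits from \eqref{avg} and \eqref{lln}.

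Let $P_{\bh,g}$ have $\bbeta=\bbeta_0+n_0^{-1/2}\bh$ and $\lambda=\lambda_0\exp(-n_0^{-1/2}g)$, where $\bh$ and $g(t,\xi)$ are uniformly bounded. Expanding the exponential in the likelihood gives, under $P_0$,
\begin{equation}\label{lan}
\log\frac{dP_{\bh,g}}{dP_0}=S_{\bh,g}-\tfrac12\langle S_{\bh,g}\rangle+o_p(1),\qquad
S_{\bh,g}=n_0^{-1/2}\sum_i\int(\bh\T\bZ_i-g)\,dM_i ,
\end{equation}
where $\langle\cdot\rangle$ denotes predictable variation.

We also use the rectangle property of communication. For fixed shared random numbers, the set of inputs that produce a given board is a product set. Inputs that are independent given some commonly known variable therefore remain independent given that variable and the board.

\begin{lemma}\label{lem:couple}
Under $P_0$, the data of site $k$ can be constructed as a function of its exposure series and a seed $\omega_k$, where $\xi,\omega_1,\dots,\omega_K$ are independent. There is a function $\ba_k$ of the same two arguments that is $N(0,\mathbb I_L)$ given $\xi$ and has the following property. For uniformly bounded $\xi$-measurable $x_1,\dots,x_L$,
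\[
n_0^{-1/2}\int x_{j(t)}\,dM_{(k)}-\sum_{j=1}^L\sigma_{kj}x_ja_{kj}\to0\quad\text{in }L^2,\qquad
\sigma_{kj}^2=\int_{(j-1)/L}^{j/L}v_k^\circ\lambda_0\,dt .
\]
\end{lemma}

\begin{proof}
Let $\omega_k$ consist of the pairs $(W_i,C_i)$ of the site, a unit-rate Poisson process on $(0,1]\times(0,\infty)$, and independent uniform variables. Generate the failures by thinning. A point of the process is a failure if it lies under the graph of $n_0\widehat S_{0k}\lambda_0$, and it is assigned to a subject at risk with probability proportional to $e^{\bbeta_0\T\bZ_i}$.

Let $Q_j$ count the points in period $j$ under the graph of $n_0v_k^\circ\lambda_0$. Given $\xi$, the $Q_j$ are independent Poisson variables with means $n_0\sigma_{kj}^2$. By the isometry for Poisson integrals and \eqref{lln},
\[
E\Big\{n_0^{-1/2}\int x_{j(t)}dM_{(k)}-n_0^{-1/2}\sum_jx_j(Q_j-n_0\sigma_{kj}^2)\Big\}^2
=O\Big(E\int|\widehat S_{0k}-v_k^\circ|\,dt\Big)\to0 .
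\]
Let $a_{kj}$ be the standard normal variable obtained from $Q_j$ by the randomized quantile transform. The Poisson means are of exact order $n_0/L\to\infty$. Hence the standardized $Q_j$ differ from the $a_{kj}$ by errors that tend to zero in $L^2$, uniformly in $j$ and $\xi$. Given $\xi$, these errors are centered and independent. Since $\sum_j\sigma_{kj}^2$ is bounded, the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

(a) Fix a sequence in $\Nc$, with parameters $(\bbeta,\lambda)$. By \eqref{avg} and \eqref{lln}, the following limits hold in probability at $\bbeta$:
\[
\widehat\A_k\to\A_k,\qquad
\widehat\bD_{kb}\to\bD_{kb}=\int_{I_b}E\bz_k\,\lambda_0\,dt,\qquad
\widehat V_{kb}\to V_{kb}=\int_{I_b}E(1/v_k)\,\lambda_0\,dt .
\]
The derivatives of these statistics in $\bbeta$ are $O_p(1)$ uniformly near $\bbeta_0$. The log PL of site 1 is concave and $\widehat\bU_1(\bbeta)=O_p(n_0^{-1/2})$, so $\boldsymbol\delta=\widetilde\bbeta^{[0]}-\bbeta=O_p(n_0^{-1/2})$. The limits therefore also hold at $\widetilde\bbeta^{[0]}$. Let $\bH_{kb}$ and $\J_B$ be the resulting limits of $\widehat\bH_{kb}$ and $\widehat\J$.

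Up to terms $o_p(n_0^{-1/2})$, which include the rounding errors,
\[
\widehat\bU_k(\widetilde\bbeta^{[0]})=\widehat\bU_k(\bbeta)-\A_k\boldsymbol\delta,\qquad
\widehat\Lambda_{kb}=\int_{I_b}\lambda\,dt+R_{kb}-\bD_{kb}\T\boldsymbol\delta,\qquad
R_{kb}=\int_{I_b}\frac{dM_{(k)}}{n_0\widehat S_{0k}(t,\bbeta)} .
\]
The integral of $\lambda$ cancels exactly in \eqref{update}. Also $\sum_k\bH_{kb}\bD_{kb}\T=\sum_kV_{kb}\bH_{kb}^{\otimes2}$, so $\boldsymbol\delta$ cancels too, and
\[
\widetilde\bbeta-\bbeta=\J_B^{-1}\Big\{\sum_k\widehat\bU_k(\bbeta)+\sum_{k,b}\bH_{kb}R_{kb}\Big\}+o_p(n_0^{-1/2}).
\]
The martingales $n_0^{1/2}\widehat\bU_k(\bbeta)$ and $n_0^{1/2}R_{kb}$ are mutually orthogonal, because $\sum_{i\in\Omega_k}Y_ie^{\bbeta\T\bZ_i}(\bZ_i-\bar\bZ_k)=0$. Their predictable variations tend to $\A_k$ and $V_{kb}$. This gives the normal limit. The same argument with $\widehat\bH_{kb}=0$ covers $\lin$.

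Finally, put $\Lambda_b=\int_{I_b}\lambda_0\,dt$. Then $\J_B=\Adac+\sum_b\Lambda_b\V(\bD_{kb}/\Lambda_b;\Lambda_b/V_{kb})$. As $B\to\infty$, the interval averages $\bD_{kb}/\Lambda_b$ and $V_{kb}/\Lambda_b$ converge in $L^1(dt)$ to $E\bz_k$ and $E(1/v_k)$. Bounded convergence gives $\J_B\to\A_*$.

(b) Wang and Leng (2007) show that, under these rates, the LSA estimator is $n_0^{1/2}$-consistent and selects the true support with probability tending to one. They require an $n_0^{1/2}$-consistent initial estimator and a weight matrix with a positive definite limit, which (a) provides. The stationarity equations then read $\{\widehat\J(\widehat\bbeta-\widetilde\bbeta)\}^{\mathcal A}=o_p(n_0^{-1/2})$. Hence
\[
(\widehat\bbeta-\bbeta_0)^{\mathcal A}=(\J_B^{\mathcal A})^{-1}\{\J_B(\widetilde\bbeta-\bbeta_0)\}^{\mathcal A}+o_p(n_0^{-1/2}),
\]
and the limit follows from (a).

(c) Round $\widetilde\bbeta^{[0]}$ to the lattice $n_0^{-1/2}\mathbb Z^p$. With probability arbitrarily close to one it then takes one of a bounded number of values. In proving an expansion we may therefore treat it as deterministic.

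For each period, site $k$ computes $\widehat S_{0k}$ and $\bar\bZ_k$ using the exposure of that period and the values of $Y_i$ and $W_i$ at its left endpoint. It sends approximations $\check v_k>0$ and $\check\bz_k$ of accuracy $\varepsilon$. This takes $O\{L\log(1/\varepsilon)\}$ bits, so we can let $\varepsilon\to0$ within the budget. Put $\bH_k(t)=\check v_k(\check\bz_k-\check\bz)$, where $\check\bz$ is the weighted mean. These processes are bounded and predictable, and they sum to zero. By left continuity and \eqref{lln}, $\bH_k-\{v_k(\bz_k-\bar\bz)\}^\circ\to0$ in $L^2(dt\times P)$.

In \eqref{update}, replace the two sums over $(k,b)$ by $\sum_k\int\bH_k\bar\bZ_k\T d\widehat\Lambda_k$ and $\sum_k\int\bH_k\,d\widehat\Lambda_k$. Sending these takes $O(\log n_0)$ further bits. The expansion in (a) holds as before, with between-site term $\sum_k\int\{v_k(\bz_k-\bar\bz)\}^\circ dM_{(k)}/(n_0\widehat S_{0k})$. By \eqref{avg}, both $\widehat\J$ and the predictable variation of the normalized estimating function tend to $\Afull$. \qed

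\subsection{Short Messages Reveal Nothing About an Inner Product}

The variables in the next lemma depend on $L$, and $L\to\infty$. The use of orthogonalization together with the chain rule for relative entropy follows Chakrabarti and Regev (2012), who used it to prove anticoncentration. The last step of our proof turns this into asymptotic independence, which is what an exact constant requires.

\begin{lemma}\label{lem:key}
Let $\ba\sim N(0,\mathbb I_L)$ be independent of $(R,\bb)$, where $\bb\in\mathbb R^L$ and $|\bb|\to\sigma$ in probability. Suppose that, for a constant $\kappa$,
\begin{equation}\label{subg}
E\{\exp(\bx\T\bb)\mid R\}\le\exp(\kappa|\bx|^2/L)\qquad\text{for all }\bx\in\mathbb R^L .
\end{equation}
Let $\Pi$ take at most $2^M$ values given $R$, with $M=o(L)$, and suppose that $\ba$ and $\bb$ are independent given $(R,\Pi)$. Then for every real $s$,
\[
E\big|E(e^{\mathrm is\,\ba\T\bb}\mid R,\Pi)-e^{-s^2\sigma^2/2}\big|\to0 .
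\]
\end{lemma}

\begin{proof}
Choose integers $m$ with $(M+1)/m\to0$ and $m/L\to0$. Given $(R,\Pi)$, draw $\bb_1,\dots,\bb_m$ independently from the conditional law of $\bb$, and independently of $\ba$. Each $(R,\Pi,\ba,\bb_l)$ then has the law of $(R,\Pi,\ba,\bb)$. Gram--Schmidt orthogonalization gives orthonormal $\mathbf o_1,\dots,\mathbf o_m$, where $\mathbf o_l$ depends on $\bb_1,\dots,\bb_l$, the vector $\bb_l$ lies in the span of $\mathbf o_1,\dots,\mathbf o_l$, and $\mathbf o_l\T\bb_l\ge0$. In degenerate cases choose any measurable completion.

Let $q$ be the conditional probability, given $R$, of the realized value of $\Pi$. Then $E\log(1/q)\le M\log2$. Conditioning on $\Pi$ in addition to $R$ changes any law by a density of at most $1/q$.

\emph{The copies are nearly orthogonal.} Let $\mathbb P$ be a fixed orthogonal projection of rank at most $m$. Put $\bx=\{L/(4\kappa)\}^{1/2}\mathbb P\mathbf y$ in \eqref{subg} and average over $\mathbf y\sim N(0,\mathbb I_L)$. This gives
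\[
E[\exp\{L|\mathbb P\bb|^2/(8\kappa)\}\mid R]\le E\exp(|\mathbb P\mathbf y|^2/4)\le2^{m/2}.
\]
Now let $\mathbb P_l$ project on the span of $\mathbf o_1,\dots,\mathbf o_{l-1}$. Given $(R,\Pi)$, it is independent of $\bb_l$. The density bound and Jensen's inequality give, for every $l$,
\[
E|\mathbb P_l\bb_l|^2\le\frac{8\kappa}{L}\Big(\frac m2+M\Big)\log2\to0 .
\]
Hence $\mathbf o_l\T\bb_l\to\sigma$ in probability, uniformly in $l$.

\emph{One coordinate is nearly independent of the board.} Put $\alpha_l=\mathbf o_l\T\ba$. Given $(R,\Pi,\bb_1,\dots,\bb_m)$, the vector $(\alpha_1,\dots,\alpha_m)$ has density at most $1/q$ relative to $N(0,\mathbb I_m)$. Its expected relative entropy is thus at most $M\log2$. By the chain rule there is a nonrandom index $l$ such that the law of $\alpha_l$ given
\[
\mathcal G=\sigma(R,\Pi,\bb_1,\dots,\bb_m,\alpha_1,\dots,\alpha_{l-1})
\]
has expected relative entropy at most $(M/m)\log2$ from $N(0,1)$. By Pinsker's inequality, the expected total variation distance tends to zero.

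\emph{The remaining part is negligible.} Write $\ba\T\bb_l=(\mathbf o_l\T\bb_l)\alpha_l+D$, where $D=\ba\T\mathbb P_l\bb_l$ is $\mathcal G$-measurable. The two preceding steps give
\begin{equation}\label{cf}
E(e^{\mathrm is\,\ba\T\bb_l}\mid\mathcal G)-e^{\mathrm isD}e^{-s^2\sigma^2/2}\to0\quad\text{in }L^1 .
\end{equation}
Unconditionally, $\ba$ and $\bb_l$ are independent, so $Ee^{\mathrm is\,\ba\T\bb_l}\to e^{-s^2\sigma^2/2}$. Taking expectations in \eqref{cf} yields $Ee^{\mathrm isD}\to1$ for all $s$, and so $D\to0$ in probability. We may therefore drop $e^{\mathrm isD}$ from \eqref{cf}. Conditioning on $(R,\Pi)$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\emph{Step 1: splitting the score.} Call $\bG(t,\xi)\in\mathbb R^p$ \emph{simple} if it is bounded, depends on finitely many $\xi_j$, and is constant in $t$ on each interval of a fixed finite partition. Fix a simple $\bG$ and put $\bG_k=E(\bG\mid\mathcal T_k)$. The $\sigma$-field $\mathcal T_k$ is invariant under the shift, so $\bG_k^\circ(t)$ is $\mathcal T_k$-measurable for every $t$. Consider the submodel $P_\bh=P_{\bh,g}$ with $g=\bh\T\bG^\circ$. Its score in \eqref{lan} is $\bh\T(\bU-\sum_k\mathbf G_k)$, where $\bU=\sum_k\bU_k$ and
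\[
\bU_k=n_0^{-1/2}\sum_{i\in\Omega_k}\int(\bZ_i-\bG_k^\circ)\,dM_i,\qquad
\mathbf G_k=n_0^{-1/2}\int(\bG-\bG_k)^\circ\,dM_{(k)} .
\]
These vectors are jointly asymptotically normal under $P_0$. The limiting covariance of $\bU$ is
\begin{equation}\label{AG}
\A_{\bG}=\Adac+\int_0^1\sum_kE\{v_k(\bz_k-\bG_k)^{\otimes2}\}\lambda_0\,dt .
\end{equation}
Let $\Theta=n_0^{1/2}\bu\T(\check\bbeta-\bbeta_0)$, viewed in $[-\infty,\infty]$. Every subsequence has a further subsequence along which $(\Theta,\bU,\mathbf G_1,\dots,\mathbf G_K)$ converges in law under $P_0$. We work along it, and mark the limits with a star.

\emph{Step 2: $\sum_k\mathbf G_k^*$ is independent of $(\Theta^*,\bU^*)$.} Use the construction of Lemma~\ref{lem:couple} and fix $k$. Let $R$ consist of the shared random numbers and a variable that generates $\mathcal T_k$ up to null sets. View the algorithm as a conversation between two parties who both know $R$. The first holds $\omega_k$, and so knows the data of site $k$. The second holds all of $\xi$ and all the other seeds. Their inputs are independent given $R$.

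The first party can compute $\bU_k$. The second can compute $\bU_l$ and $\mathbf G_l$ for all $l\ne k$. Let them append these vectors to the board, with coordinates clipped to $[-L,L]$ and rounded to multiples of $1/L$. The enlarged board $\Pi$ has $M+O(\log L)=o(L)$ bits. The inputs remain independent given $(R,\Pi)$, and $(R,\Pi)$ determines $\{\Theta,\bU,(\mathbf G_l)_{l\ne k}\}$ up to $o_p(1)$.

Fix $\boldsymbol\theta\in\mathbb R^p$. Take an integer $d$ such that $\bG$ depends only on $\xi_{-d},\dots,\xi_d$, and define $\bb\in\mathbb R^L$ by
\[
b_j=\sigma_{kj}\,\boldsymbol\theta\T\{\bG-E(\bG\mid\mathcal F_{k,-d})\}^\circ(j/L).
\]
The vector $\bb$ is known to the second party, and $|\bb|^2$ converges to a constant by \eqref{avg}. Each $b_j$ is $O(L^{-1/2})$ uniformly, is $\mathcal F_{k,j+d}$-measurable, and has mean zero given $\mathcal F_{k,j-d}$. Along each residue class modulo $2d$, the $b_j$ are thus martingale differences for a filtration that contains $\mathcal T_k$. Hoeffding's lemma within classes and H\"older's inequality across classes give \eqref{subg}, with $\kappa$ depending on $d$.

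Lemma~\ref{lem:key} now shows that $\ba_k\T\bb$ is asymptotically independent of $(R,\Pi)$. The boundedly many periods that contain a jump of $\bG$ in $t$ contribute $O(1/L)$ to variances. Hence Lemma~\ref{lem:couple} gives
\[
\limsup E(\boldsymbol\theta\T\mathbf G_k-\ba_k\T\bb)^2\le\text{const}\cdot\int_0^1E\big|E(\bG\mid\mathcal F_{k,-d})-\bG_k\big|^2dt ,
\]
with a constant free of $d$. The right side tends to zero as $d\to\infty$, by the reverse martingale theorem. For every bounded, uniformly continuous function $\phi^*$ of $\{\Theta^*,\bU^*,(\mathbf G_l^*)_{l\ne k}\}$, it follows that
\[
E\{\phi^*\exp(\mathrm i\boldsymbol\theta\T\mathbf G_k^*)\}=E\phi^*\;E\exp(\mathrm i\boldsymbol\theta\T\mathbf G_k^*).
\]
So $\mathbf G_k^*$ is independent of all the other limits taken together. This holds for every $k$, and therefore $(\Theta^*,\bU^*),\mathbf G_1^*,\dots,\mathbf G_K^*$ are mutually independent.

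\emph{Step 3: the risk in the submodel.} By \eqref{lan} and Step 2, the limit of $dP_\bh/dP_0$ is $\exp(\bh\T\bU^*-\bh\T\A_{\bG}\bh/2)$ times a factor of mean one that is independent of $(\Theta^*,\bU^*)$. Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) states that the limit law under a contiguous alternative is obtained by weighting with the limiting likelihood ratio. The risk under $P_\bh$ therefore tends to
\[
E\big\{\ell(|\Theta^*-\bu\T\bh|)\exp(\bh\T\bU^*-\bh\T\A_{\bG}\bh/2)\big\}.
\]
Average this over $\bh\sim N(0,\varepsilon^{-1}\mathbb I)$. Given $(\Theta^*,\bU^*)$, the posterior of $\bh$ is normal with covariance $(\A_{\bG}+\varepsilon\mathbb I)^{-1}$. Among intervals of a given length, the one centered at the mean has the largest normal probability. The average is thus at least
\begin{equation}\label{bayes}
E\,\ell\big[\{\bu\T(\A_{\bG}+\varepsilon\mathbb I)^{-1}\bu\}^{1/2}|\chi|\big].
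\end{equation}
The loss is bounded and the initial subsequence was arbitrary, so \eqref{bayes} bounds the lower limit of the average risks along the whole sequence. Moreover, $P_\bh\in\Nc$ whenever $|\bh|\le c/(1\vee\sup|\bG|)$, and the prior probability of this event tends to one as $c\to\infty$. Hence \eqref{bayes} is a lower bound for the left side in Theorem~\ref{thm:lower}.

\emph{Step 4: the least favorable direction.} Put $w_k=1/E(1/v_k)$, and let $\mathbf m(t)$ be the mean of the $E\bz_k$ with weights $w_k$. Define the $\mathcal T_k$-measurable functions
\[
\bG_k^\dagger=\bz_k-\frac{w_k}{v_k}(E\bz_k-\mathbf m).
\]
They all have expectation $\mathbf m(t)$. Also $E\{v_k(\bz_k-\bG_k^\dagger)^{\otimes2}\}=w_k(E\bz_k-\mathbf m)^{\otimes2}$, so substituting them for the $\bG_k$ in \eqref{AG} gives $\A_*$.

It remains to approximate all the $\bG_k^\dagger$ with a single $\bG$. We argue one coordinate at a time. The map $\Gamma\mapsto\{E(\Gamma\mid\mathcal T_k)\}_k$, from $L^2(dt\times P)$ to the direct sum of its $\mathcal T_k$-measurable subspaces, has adjoint $(f_k)\mapsto\sum_kf_k$. By (S), applied for almost every $t$, the kernel of the adjoint consists of nonrandom functions $f_k(t)$ that sum to zero. The closure of the range is the orthogonal complement of this kernel. It therefore contains every tuple whose members have a common expectation at almost every $t$, and in particular $(\bG_k^\dagger)$.

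Simple functions are dense in $L^2(dt\times P)$, and \eqref{AG} is continuous in $(\bG_k)$. There are thus simple $\bG$ with $\A_{\bG}\to\A_*$. Take this limit in \eqref{bayes}, and then let $\varepsilon\downarrow0$. \qed

\subsection{Proof of Theorem \ref{thm:curve}}

Under $P_0$, the variables $(W_i,C_i,T_i)$ and the sums $\widehat S_{0k}$ are independent of $\xi$. For this reason, \eqref{lln} and Lemma~\ref{lem:couple} remain valid for the Gaussian exposures, now with $\sigma_{kj}^2=w/L$. Since $\max_{k,\,1\le j\le L}|\xi_{kj}|=O_p\{(\log L)^{1/2}\}$, so do \eqref{lan} and the central limit theorem. Write $\bz_k=\boldsymbol\mu(t)+\xi_{k0}\be_1$ and $\boldsymbol\xi_k=(\xi_{k1},\dots,\xi_{kL})\T$.

\emph{Lower bound.} Let $\Pi$ denote the board together with the shared random numbers. Fix $\bh$ and a real $y$. Let $S=S_{\bh,g}$, with $g=\bh\T\boldsymbol\mu+yh_1\sum_l\xi_{l,j(t)}$. Then
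\begin{equation}\label{total}
ES^2\to\bh\T\Adac\bh+wh_1^2K\{(1-y)^2+(K-1)y^2\}.
\end{equation}
Put $\bx_k=(\ba_k,\boldsymbol\xi_k)\sim N(0,\mathbb I_{2L})$, and let $\mathbb O$ be the matrix that exchanges its two halves. By Lemma~\ref{lem:couple}, up to an error that vanishes in $L^2$,
\[
S=\sum_kq_k-yh_1(w/L)^{1/2}\sum_{k<l}\bx_k\T\mathbb O\bx_l ,
\]
where $q_k$ is a function of the input of site $k$.

Given $\Pi$, the inputs are independent. Let $\Sigma_k$ be the conditional covariance of $\bx_k$. The bilinear terms in the conditionally centered $\bx_k$ are orthogonal to each other and to every function of a single input. The conditional variance of the last display is therefore at least
\[
\frac{y^2h_1^2w}{L}\sum_{k<l}\operatorname{tr}(\Sigma_k\mathbb O\Sigma_l\mathbb O)\ \ge\ 2y^2h_1^2w\sum_{k<l}(\det\Sigma_k\det\Sigma_l)^{1/(2L)},
\]
by the inequality of arithmetic and geometric means. The board carries at most $rKL\log2$ nats, and the normal law maximizes entropy for a given covariance. Hence $E\sum_k\log\det\Sigma_k\ge-2rKL\log2$. By Jensen's inequality, the expected conditional variance is at least $y^2h_1^2wK(K-1)4^{-r}$. Subtracting this from \eqref{total} gives
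\[
\limsup E\{E(S\mid\Pi)\}^2\le\bh\T\Adac\bh+wh_1^2K\{(1-y)^2+(K-1)(1-4^{-r})y^2\}.
\]
The choice $y=1/\{1+(K-1)(1-4^{-r})\}$ makes the right side equal to $\bh\T\A(r)\bh$.

Given $\varepsilon>0$, truncate $g$ at a fixed level so that the new score $S'$ has $E(S-S')^2\le\varepsilon^2$. Along a subsequence, $\{n_0^{1/2}\bu\T(\check\bbeta-\bbeta_0),S'\}$ converges in law to some $(\Theta^*,S^*)$. We may assume that $\Theta^*$ has finite variance. Regularity and Le Cam's third lemma give
\[
E\big[\Theta^*\exp\{sS^*-s^2\operatorname{var}(S^*)/2\}\big]=E\Theta^*+s\,\bu\T\bh\qquad\text{for all real }s .
\]
Differentiating at zero yields $\operatorname{cov}(\Theta^*,S^*)=\bu\T\bh$. The estimate is a function of $\Pi$, and $S'$ is bounded in $L^2$. So for every bounded continuous $\phi$,
\[
|E\{\phi(\Theta^*)S^*\}|\le\{E\phi(\Theta^*)^2\}^{1/2}\big[\{\bh\T\A(r)\bh\}^{1/2}+\varepsilon\big].
\]
Let $\phi(\Theta^*)\to\Theta^*-E\Theta^*$ in $L^2$, and then let $\varepsilon\to0$. This gives $(\bu\T\bh)^2\le\operatorname{var}(\Theta^*)\,\bh\T\A(r)\bh$. Taking $\bh=\A(r)^{-1}\bu$ proves the bound.

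\emph{Attainment.} We use random source codes, as Zhang and Berger (1988) did for estimating a correlation. The shared random numbers give each site a list of $2^{\lfloor rL-L^{1/2}\rfloor}$ independent uniform unit vectors in $\mathbb R^L$. Site $k$ announces the index of the vector $\mathbf o_k$ that makes the smallest angle with $\boldsymbol\xi_k$. For $0<\alpha<1$, a uniform unit vector has cosine at least $\alpha$ with a given direction with probability $(1-\alpha^2)^{L/2+o(L)}$. The best cosine therefore tends in probability to $\alpha=(1-4^{-r})^{1/2}$.

By rotation invariance, the component of $\mathbf o_k$ orthogonal to $\boldsymbol\xi_k$ has a uniform direction. On an enlarged space we can thus write
\[
\check{\boldsymbol\xi}_k:=L^{1/2}\mathbf o_k/\alpha=\boldsymbol\xi_k+(4^r-1)^{-1/2}\boldsymbol\zeta_k+\mathbf r_k,\qquad |\mathbf r_k|=o_p(L^{1/2}),
\]
where the $\boldsymbol\zeta_k$ are independent $N(0,\mathbb I_L)$ vectors, independent of the data. Include them in the filtration at time zero. With $O(\log L)$ more bits, each site sends its terms in
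\[
\bU=n_0^{-1/2}\sum_i\int(W_i-\boldsymbol\mu)\,dM_i,\qquad
\Psi=n_0^{-1/2}\sum_k\int\Big\{\xi_{k,j(t)}-\frac1K\Big(\xi_{k,j(t)}+\sum_{l\ne k}\check\xi_{l,j(t)}\Big)\Big\}dM_{(k)},
\]
where the martingales are those of $P_0$.

The $\mathbf r_k$ contribute $o_p(1)$ to $\Psi$. The rest of the integrand for site $k$ is $\xi_{kj}-\bar\xi_j$, where $\bar\xi_j$ is the average over sites, plus noise of variance $(K-1)/\{K^2(4^r-1)\}$. Hence $\langle\Psi\rangle\to(K-1)w/\eta(r)$. Also $\langle\bU\rangle\to\Adac$, and the covariation of $\bU$ and $\Psi$ tends to zero.

Now take any $\bh$ and any uniformly bounded sequence $g$. The terms $\xi_{kj}-\bar\xi_j$ sum to zero over $k$, and the noise is independent of $(\xi,g)$. The covariations of $\bU$ and $\Psi$ with $S_{\bh,g}$ therefore tend to $\Adac\bh$ and $(K-1)wh_1$, whatever $g$ is. So $\bU+\eta(r)\Psi\be_1$ has limiting covariance $\A(r)$. Changing from $P_0$ to $P_{\bh,g}$ shifts its compensator by $\A(r)\bh+o_p(1)$ and leaves its limiting predictable variation unchanged. It follows that
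\[
\check\bbeta=\bbeta_0+n_0^{-1/2}\A(r)^{-1}\{\bU+\eta(r)\Psi\be_1\}
\]
is regular with limit $N\{0,\A(r)^{-1}\}$. \qed

\subsection{Verification of Condition (S)}\label{app:S}

Let $\mathcal O_d=\sigma(\xi_j:|j|>d)$. Suppose that $\bigcap_d\mathcal O_d$ is trivial. Suppose also that, for every $d$, the joint law of the $K$ blocks $(\xi_{kj})_{|j|\le d}$ given $\mathcal O_d$ is equivalent to a product probability measure.

Let $f_k\in L^2(\mathcal T_k)$ sum to zero. Since $\mathcal T_k\subset\mathcal F_{k,-d-1}$, each $f_k$ is, given $\mathcal O_d$, a function of the $k$th block alone. Under the product measure the $f_k$ are independent and sum to zero, so they are constant. Each $f_k$ is thus $\mathcal O_d$-measurable for every $d$, up to null sets, and (S) follows.

A stationary Markov chain with a positive transition density relative to a product measure has the second property, because the conditional density of the blocks is positive. Such a chain is absolutely regular, and absolute regularity implies that $\bigcap_d\mathcal O_d$ is trivial (Bradley, 2005). \qed

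\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Amari, S. (1989). Fisher information under restriction of Shannon information in multi-terminal situations. \emph{Annals of the Institute of Statistical Mathematics} \textbf{41}, 623--648.

Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. \emph{Annals of Statistics} \textbf{10}, 1100--1120.

Andreux, M., Manoel, A., Menuet, R., Saillard, C. and Simpson, C. (2020). Federated survival analysis with discrete-time Cox models. arXiv:2006.08997.

Bayle, P., Fan, J. and Lou, Z. (2023). Communication-efficient distributed estimation and inference for Cox's model. arXiv:2302.12111.

Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probability Surveys} \textbf{2}, 107--144.

Chakrabarti, A. and Regev, O. (2012). An optimal lower bound on the communication complexity of gap-Hamming-distance. \emph{SIAM Journal on Computing} \textbf{41}, 1299--1317.

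Cox, D. R. (1972). Regression models and life-tables. \emph{Journal of the Royal Statistical Society, Series B} \textbf{34}, 187--220.

Duan, R. and others (2020). Learning from local to global: an efficient distributed algorithm for modeling time-to-event data. \emph{Journal of the American Medical Informatics Association} \textbf{27}, 1028--1036.

Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. \emph{Proceedings of the 51st ACM Symposium on Theory of Computing}. arXiv:1901.09100.

Han, T. S. and Amari, S. (1998). Statistical inference under multiterminal data compression. \emph{IEEE Transactions on Information Theory} \textbf{44}, 2300--2324.

Hu, M., Shi, X. and Song, P. X.-K. (2024). Privacy enhanced collaborative inference in the Cox proportional hazards model for distributed data. arXiv:2409.04716.

Lu, C.-L. and others (2015). WebDISCO: a web service for distributed Cox model learning without patient-level data sharing. \emph{Journal of the American Medical Informatics Association} \textbf{22}, 1212--1219.

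van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Wang, H. and Leng, C. (2007). Unified LASSO estimation by least squares approximation. \emph{Journal of the American Statistical Association} \textbf{102}, 1039--1048.

Wang, Y., Palmer, N., Di, Q., Schwartz, J., Kohane, I. and Cai, T. (2018). A fast divide-and-conquer sparse Cox regression. arXiv:1804.00735.

Zhang, Y., Duchi, J. C., Jordan, M. I. and Wainwright, M. J. (2013). Information-theoretic lower bounds for distributed statistical estimation with communication constraints. \emph{Advances in Neural Information Processing Systems} \textbf{26}.

Zhang, Z. and Berger, T. (1988). Estimation via compressed information. \emph{IEEE Transactions on Information Theory} \textbf{34}, 198--211.

\endgroup
\end{document}
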